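# Real-time change-point detection in a linear expectile model with an arbitrary design: only the maximum norm keeps its level

Claude

*Autonomous unpublished manuscript*

**Abstract:** The critical values for monitoring a linear expectile model are derived for a design whose second moments stabilize. This fails when, for example, the observations are sorted by a regressor. We determine when these critical values remain valid for arbitrary bounded future regressors. After the scalar normalization of the CUSUM of expectile scores is replaced by a matrix, the largest asymptotic false alarm probability over all designs is exactly the nominal level. This property characterizes the maximum norm, up to a choice of orthogonal axes and weights. For every other norm, including the Euclidean one, and at every level, some design makes the test over-reject. The level can essentially double, and it cannot increase further. The characterization rests on a Gaussian inequality: among Gaussian martingales with identity terminal covariance, Brownian motion is the least likely to stay in a symmetric convex body if and only if the body is a rectangular box. The results cover horizons $o(m^2)$, where $m$ is the historical sample size, and this order is sharp when the expectile index differs from $1/2$.

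**Keywords:** real-time change-point detection; expectile; least favourable design; Gaussian correlation inequality; exit probability.

**Subject Classifications:** 62L10; 62J05; 60G15; 60E15.

## 1. Introduction

A person who monitors a regression model rarely controls the regressors that will arrive. They may drift or concentrate in a few directions while the coefficients remain constant. A critical value fixed at the start should be valid in all these situations.

Ciuperca (2020) monitors a linear expectile model by the maximum norm of a cumulative sum (CUSUM) of scores. The theory assumes that the empirical second moments of the regressors converge to one matrix over both the historical and the monitoring periods. In the first application of that paper, however, 908 toxicity measurements are sorted by one regressor, and the first 631 serve as historical data. Sorting destroys the assumption. In Section 4.1 we give a sorted design with the same proportions for which the nominal 5% test has asymptotic size above 29%. This leads to two questions. Can the same critical values be made valid whatever the values and the order of the future regressors? Does the choice of the maximum norm matter?

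Monitoring with a controlled false alarm probability goes back to Chu et al. (1996), and the boundaries used here come from Horváth et al. (2004). Kirch and Tadjuidje Kamgaing (2015), Gösmann et al. (2021) and Otto and Breitung (2023) give more general or more powerful procedures, again under stabilizing second moments. In that setting, Zeileis et al. (2005) rescale by the current design matrix to improve the finite-sample size. Hansen (2000) shows that changes in the regressors alter the null laws of retrospective tests. His fixed-regressor bootstrap needs the entire design, which is unknown when monitoring starts. The self-normalized bounds of Abbasi-Yadkori et al. (2011) allow arbitrary designs, but require sub-Gaussian errors and a different boundary, containing a log-determinant. We know of no earlier result identifying when the stable design is least favourable.

We show that the stable design is least favourable for a matrix-normalized statistic with the maximum norm (Theorem 3.1). This combines a Gaussian approximation that is uniform over designs with two known tools: the orthogonality of recursive least squares increments (Brown et al., 1975) and the Gaussian correlation inequality (Royen, 2014), used in the manner of Šidák (1967).

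Our main result is the converse (Theorems 3.3 and 3.4). It holds for all norms, with no smoothness condition. The proof is in the spirit of small-time heat content expansions (van den Berg and Le Gall, 1994), but uses an exact identity involving pairs of boundary normals. Larsson and Ruf (2020) study a different extremal exit problem, in which adapted martingales with a trace constraint are kept in a convex set as long as possible.

Section 2 gives the model and the Gaussian approximation. Section 3 states the main results, Section 4 contains three analytic examples, and Section 5 contains the proofs.

## 2. Preliminaries and models

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm and $\|\cdot\|$ for a general norm on $\mathbb R^p$. The dimension $p$ is fixed. The Loewner order is $\preceq$, and $C,c'$ denote positive constants that may change between formulas. The process $W$ is a standard Brownian motion in $\mathbb R^p$, with first coordinate $W_1$, and $\bar\Phi$ is the standard normal tail function.

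The model is
$$Y_i=X_i^\top\beta_i+\varepsilon_i,\qquad 1\le i\le m+T_m,\quad T_m\le\infty .$$
Under $H_0$, all $\beta_i$ equal $\beta^0$. Under $H_1$, they equal $\beta^0$ for $i\le m+k^0_m$ and $\beta^1$ afterwards, where $0\le k_m^0<T_m$.

For a fixed $\tau\in(0,1)$, put
$$\rho_\tau(x)=|\tau-1_{x<0}|x^2,\qquad g=\rho_\tau',\qquad \mu=\mathbb E g'(\varepsilon),\qquad \sigma^2=\mathbb Eg(\varepsilon)^2 .$$
The slopes of $g$ lie in $[2\underline c,2]$, where $\underline c=\min(\tau,1-\tau)$. The expectile estimator $\widehat\beta_m$ of Newey and Powell (1987) minimizes $\sum_{i\le m}\rho_\tau(Y_i-X_i^\top\beta)$. Let $\widehat\varepsilon_i=Y_i-X_i^\top\widehat\beta_m$ and $\widehat\sigma^2=m^{-1}\sum_{i\le m}g(\widehat\varepsilon_i)^2$.

The design is deterministic and may depend on $m$. Define
$$A_m=\sum_{i\le m}X_iX_i^\top,\qquad x_i=A_m^{-1/2}X_i,\qquad B_k=\sum_{i\le m+k}x_ix_i^\top,\qquad V_k=I-B_k^{-1}.$$
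Then $0=V_0\preceq V_1\preceq\cdots\prec I$. The $j$th diagonal entry of $V_k$ is denoted by $v_{kj}$. We assume:

- **(A1)** $|X_i|\le C_0$ for all $i$.
- **(A2)** $\lambda_{\min}(A_m)\ge c_0m$ for some $c_0>0$.
- **(A3)** The errors are i.i.d. with a bounded density $f$, $\mathbb E\varepsilon^4<\infty$ and $\mathbb Eg(\varepsilon)=0$.
- **(A4)** Either $\tau=1/2$, or $\sup_{k\le T_m}\lambda_{\max}(B_k)/\lambda_{\min}(B_k)=o(m)$.

Assumption (A2) concerns only the historical data. By (A1) and (A2), $|x_i|\le Cm^{-1/2}$ and $I\preceq B_k\preceq(1+Ck/m)I$. Hence **(A4) is automatic when $T_m=o(m^2)$**. It also holds, for every horizon, under the design assumption of Ciuperca (2020). Random regressors independent of the errors can be treated by conditioning. Regressors that react to past responses are not covered.

For a given historical design, let $\mathcal D_m$ be the set of all monitoring designs $(X_i)_{i>m}$ satisfying (A1). Our statistics are built from
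$$U_k=\sum_{i=m+1}^{m+k}g(\widehat\varepsilon_i)x_i,\qquad Z_k=\widehat\sigma^{-1}B_k^{-1}U_k .$$
These use only the data available at time $m+k$ and require no refitting. For $\tau=1/2$, we have $Z_k=\widehat\sigma^{-1}A_m^{1/2}(\widehat\beta_{m+k}-\widehat\beta_m)$, the vector underlying the fluctuation detector of Chu et al. (1996).

The first lemma is a version of Proposition 2.1 of Ciuperca (2020) for triangular designs.

**Lemma 2.1.** *Under (A1)–(A3), the vector $w=A_m^{1/2}(\widehat\beta_m-\beta^0)$ satisfies*
$$\mu w=\sum_{i\le m}g(\varepsilon_i)x_i+r_m,\qquad r_m=o_{\mathbb P}(1).$$
*Moreover, $\widehat\sigma\to\sigma$ in probability.*

Fix a norm and $\gamma\in[0,1/2)$. For a sequence $z=(z_k)$, put
$$M(z)=\sup_{k\le T_m}\big\|(z_{kj}/v_{kj}^\gamma)_{j\le p}\big\| .$$
Ratios with $v_{kj}=0$ are set to zero; in that case $Z_{kj}=0$ as well. Let $G=(G_k)$ be centred Gaussian with $\mathbb EG_kG_l^\top=V_{k\wedge l}$.

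**Proposition 2.1.** *Under (A1)–(A4) and $H_0$, $M(Z)=O_{\mathbb P}(1)$, and for all $c,\eta>0$,*
$$\mathbb P[M(G)>c+\eta]-o(1)\le\mathbb P[M(Z)>c]\le\mathbb P[M(G)>c-\eta]+o(1).$$

The next lemma shows that every increasing finite family of covariances below $I$ is produced by some design.

**Lemma 2.2.** *Let $0\preceq V^{(1)}\preceq\dots\preceq V^{(J)}\prec I$ be fixed, and suppose that (A1) and (A2) hold for the historical design and $T_m/m\to\infty$. For large $m$, there are a design in $\mathcal D_m$ satisfying (A4) and indices $k_1\le\dots\le k_J=O(m)$ such that $V_{k_j}=V^{(j)}$.*

## 3. Test statistics

### 3.1. Test statistic based on the maximum norm

In our notation, the statistic of Ciuperca (2020) and the one we propose are, respectively,
$$\Gamma(m,k,\gamma)=\frac{\|U_k\|_\infty}{\sigma(1+k/m)\big(k/(k+m)\big)^\gamma},\qquad \Lambda(m,k,\gamma)=\max_{j\le p}\frac{|Z_{kj}|}{v_{kj}^\gamma}.$$
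Apart from the estimation of $\sigma$, they coincide when $B_k=(1+k/m)I$. For $\alpha\in(0,1)$, let $c_\alpha(\gamma)$ be the $(1-\alpha)$-quantile of $\sup_{0<t\le1}\|W(t)\|_\infty/t^\gamma$. This is the open-end critical value of that paper.

**Theorem 3.1.** *Under (A1)–(A4) and $H_0$,*
$$\limsup_{m\to\infty}\mathbb P\Big[\sup_{k\le T_m}\Lambda(m,k,\gamma)>c_\alpha(\gamma)\Big]\le\alpha. \tag{3.1}$$
*If $T_m/m\to\infty$, and either $T_m=o(m^2)$ or $\tau=1/2$, then*
$$\lim_{m\to\infty}\ \sup_{\mathcal D_m}\ \mathbb P\Big[\sup_{k\le T_m}\Lambda(m,k,\gamma)>c_\alpha(\gamma)\Big]=\alpha. \tag{3.2}$$

The corresponding stopping time is $\widehat k_m=\inf\{k\le T_m:\Lambda(m,k,\gamma)>c_\alpha(\gamma)\}$. The next result concerns its power.

**Theorem 3.2.** *Assume (A1)–(A4) and $H_1$, and put $\theta=A_m^{1/2}(\beta^1-\beta^0)$. If*
$$\sup_{k_m^0<k\le T_m}\frac{\theta^\top(B_k-B_{k_m^0})\theta}{|B_k\theta|}\longrightarrow\infty,$$
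*then $\sup_k\Lambda(m,k,\gamma)\to\infty$ in probability.*

For a stable design with $\liminf(m+T_m)/(m+k_m^0)>1$, this condition reduces to the usual one, $m^{1/2}|\beta^1-\beta^0|\to\infty$.

The level guarantee also holds after variable selection. Consider the adaptive LASSO expectile estimator with penalty $m\lambda_m\sum_j|\beta_j|/|\widehat\beta_{m,j}|^\varphi$, where $\varphi>0$.

**Corollary 3.1.** *Assume (A1)–(A4) and $H_0$. Suppose that the historical regressors come from a fixed sequence with $A_m/m\to\Omega$, that $\beta^0\ne0$ is fixed, and that $m^{1/2}\lambda_m\to0$ and $m^{(\varphi+1)/2}\lambda_m\to\infty$. Then (3.1) holds for the statistic computed from the adaptive LASSO residuals and the selected regressors, with the critical value for the selected dimension.*

### 3.2. Test statistics based on other norms

For a stable design, any norm can be used: one compares $\sup_k\|Z_k\|$ with the $(1-\alpha)$-quantile $c_\alpha$ of $\sup_{t\le1}\|W(t)\|$. We now determine which of these tests keep their level for all designs.

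A *clock* is a continuous, $\preceq$-nondecreasing map $V$ from $[0,1]$ to the symmetric matrices, with $V(0)=0$ and $V(1)=I$. Let $N^V$ be the continuous centred Gaussian process with covariance $V(s\wedge t)$. The clock $V(t)=tI$ gives $W$. A *box norm* is a norm of the form
$$\|x\|=\max_{j\le p}a_j|e_j^\top x|,\qquad a_j>0,\quad (e_j)\text{ an orthonormal basis}.$$

**Theorem 3.3.** *Fix a norm on $\mathbb R^p$ and $c>0$. The inequality*
$$\mathbb P\Big[\sup_{t\le1}\|N^V(t)\|>c\Big]\le\mathbb P\Big[\sup_{t\le1}\|W(t)\|>c\Big] \tag{3.3}$$
*holds for every clock $V$ if and only if the norm is a box norm. For any other norm, it fails for a clock with four linear pieces.*

**Theorem 3.4.** *Assume (A1)–(A3) and $H_0$, with $T_m/m\to\infty$ and $T_m=o(m^2)$. For every norm and every $\alpha\in(0,1)$,*
$$\lim_{m\to\infty}\ \sup_{\mathcal D_m}\ \mathbb P\Big[\sup_{k\le T_m}\|Z_k\|>c_\alpha\Big]=\alpha^*:=\sup_V\mathbb P\Big[\sup_{t\le1}\|N^V(t)\|>c_\alpha\Big].$$
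*We have $\alpha\le\alpha^*\le2\alpha$, and $\alpha^*=\alpha$ if and only if the norm is a box norm.*

In particular, when $p\ge2$, every $\ell_r$ norm with $r<\infty$ over-rejects for some design, at every level. We do not determine the value of $\alpha^*$ for these norms.

## 4. Examples

### 4.1. Observations sorted by a regressor

Let $X_i=(1,\sqrt3(2i/m-1))^\top$ and $T_m=\lfloor Tm\rfloor$, and assume (A3) and $H_0$. Then $A_m/m\to I$ and
$$B_{T_m}\to B=(1+T)\begin{pmatrix}1&\sqrt3\,T\\ \sqrt3\,T&a\end{pmatrix},\qquad a=1+2T+4T^2 .$$
By the proof of Proposition 2.1, $U_{T_m}/\sigma$ converges in law to $\mathcal N(0,B^2-B)$. Its second coordinate gives
$$\liminf_m\mathbb P\Big[\sup_k\Gamma(m,k,0)>c\Big]\ge2\bar\Phi(c/s),\qquad s^2=3T^2+a^2-\frac a{1+T}.$$
The bound tends to one as $T\to\infty$. For $T=277/631$ we have $s>2.39$. Also $c_{0.05}(0)<2.5$, because $8\bar\Phi(2.5)<0.05$. The asymptotic size of $\Gamma$ therefore exceeds $0.29$, whereas that of $\Lambda$ is at most $0.05$. This example borrows only the sample proportions of the toxicity study, and does not decide whether those data contain a change.

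### 4.2. The horizon $m^2$

**Proposition 4.1.** *Assume (A3) and $H_0$, with $\tau\ne1/2$ and $f$ continuous and positive at $0$. If $T_m/m^2\to\infty$, there are designs with $p=2$, satisfying (A1) and (A2), for which $\sup_k\Lambda(m,k,\gamma)\to\infty$ in probability.*

### 4.3. A norm that doubles the level

**Proposition 4.2.** *On $\mathbb R\times\mathbb R^n$, let $\|(x_1,x')\|=|x_1|+n^{-1/3}|x'|$. If $\bar\Phi(z)=\alpha/2$, then*
$$\liminf_{n\to\infty}\alpha^*\ge2\alpha-4\bar\Phi(3z).$$

For $\alpha=0.05$, the right side exceeds $0.0999$. Letting $\alpha\to0$ shows that the constant $2$ in Theorem 3.4 is optimal.

## 5. Proofs

We use the following results.

**Gaussian correlation inequality** (Royen, 2014). If $\xi$ is a centred Gaussian vector and $E_1,\dots,E_p$ are closed symmetric convex sets, then $\mathbb P[\xi\in\bigcap_j E_j]\ge\prod_j\mathbb P[\xi\in E_j]$.

**Maximal inequality** (Móricz, 1976, Theorem 1). If $(u_k)$ is nondecreasing and $\mathbb E|S_l-S_k|^4\le(u_l-u_k)^2$ for all $k\le l$, then $\mathbb E\max_{k\le l\le n}|S_l-S_k|^4\le C(u_n-u_k)^2$.

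**Gaussian norms.** The norm of a centred Gaussian element of a separable Banach space has a positive, log-concave distribution function on $(0,\infty)$ (see Bogachev, 1998). In particular, this function is continuous there.

We also record an expansion of the score. Put $b(t)=\mathbb Eg(\varepsilon-t)+\mu t$. Then
$$g(\varepsilon_i-t)=g(\varepsilon_i)-\mu t+b(t)+\zeta_i(t),\qquad \mathbb E\zeta_i(t)=0,\quad|\zeta_i(t)|\le4|t|. \tag{5.1}$$
We have $b(0)=0$, and differentiation gives
$$b'(t)=2(2\tau-1)\int_0^tf(s)\,ds,\qquad |b(t)|\le|2\tau-1|\,(\sup f)\,t^2. \tag{5.2}$$

### Proof of Lemma 2.1

Let $H(u)=\sum_{i\le m}g(\varepsilon_i-x_i^\top u)x_i$, so that $H(w)=0$. The bounds on the slopes of $g$ and the identity $B_0=I$ give
$$2\underline c\,|u-u'|\le|H(u)-H(u')|\le2|u-u'| .$$
By (5.1) and (5.2), $H(u)=H(0)-\mu u+O_{\mathbb P}(m^{-1/2})$ for each fixed $u$. By the Lipschitz bound, the remainder is $o_{\mathbb P}(1)$ uniformly on compact sets. Since $H(0)=O_{\mathbb P}(1)$, we get $H(H(0)/\mu)=o_{\mathbb P}(1)$. The lower bound then gives $w-H(0)/\mu=o_{\mathbb P}(1)$. Finally, $\sum_{i\le m}(g(\widehat\varepsilon_i)-g(\varepsilon_i))^2\le4|w|^2$, so $\widehat\sigma$ is consistent. ∎

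### Proof of Proposition 2.1

*Step 1: a linear process.* For a sequence $\xi=(\xi_i)$, define $L_k(\xi)=\sum_ia_{ki}\xi_i$, where
$$a_{ki}=-V_kx_i\quad(i\le m),\qquad a_{ki}=B_k^{-1}x_i\quad(m<i\le m+k),$$
and $a_{ki}=0$ otherwise. For $k\le l$,
$$\sum_ia_{ki}a_{li}^\top=V_kV_l+B_k^{-1}(B_k-I)B_l^{-1}=V_k .$$
Thus $L(\xi)$ has the law of $G$ when the $\xi_i$ are independent standard normal variables.

Suppose the $\xi_i$ are independent and centred, with $L^4$ norms at most $a$. Then $\mathbb E|L_{lj}-L_{kj}|^4\le3a^4(v_{lj}-v_{kj})^2$. For every interval $J$, the maximal inequality gives
$$\Big\|\sup_{k,l:\ v_{kj},v_{lj}\in J}|L_{lj}-L_{kj}|\Big\|_{L^4}\le Ca|J|^{1/2}. \tag{5.3}$$
Since $L_0=0$, summing over dyadic ranges of $v_{kj}$ yields
$$\Big\|\sup_{k:\ v_{kj}\le r}|L_{kj}|/v_{kj}^\gamma\Big\|_{L^4}\le Ca\,r^{1/2-\gamma}. \tag{5.4}$$
The constants do not depend on the design or on $T_m$.

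*Step 2: Gaussian replacement.* Divide $[0,1)^p$ into $n^p$ equal cubes. For each cube visited by $(v_{k1},\dots,v_{kp})$, choose one visiting index $k$. Let $M_n$ be defined like $M$, using only these indices.

Put $r=n^{-1/2}$. For two indices in the same cube, the values of $v_{\cdot j}$ are both at most $2r$ or both at least $r$. We use (5.4) in the first case. In the second, we sum the fourth powers of (5.3) over the $n$ intervals. This gives
$$\|M(L)-M_n(L)\|_{L^4}\le Ca\big(r^{1/2-\gamma}+r^{-\gamma}n^{-1/4}+r^{-\gamma-1}n^{-1}\big)\le Ca\,n^{\gamma/2-1/4}.$$

For fixed $n$, the selected $L_k$ form a vector of bounded dimension, with bounded covariance and coefficients $O(m^{-1/2})$. Along any subsequence on which the dimension is constant and the covariance converges, Lindeberg's theorem gives the same limit for $\xi_i=g(\varepsilon_i)/\sigma$ as for normal $\xi_i$. Letting $m\to\infty$ and then $n\to\infty$, we obtain, for every bounded Lipschitz $\chi$,
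$$\mathbb E\chi\big(M(L(g(\varepsilon)/\sigma))\big)-\mathbb E\chi(M(G))\to0. \tag{5.5}$$

*Step 3: linearization.* Put $t_i=x_i^\top w$. Let $\zeta_i=\zeta_i(t_i)$ for $i>m$, and $\zeta_i=0$ otherwise. By (5.1) and Lemma 2.1,
$$\widehat\sigma Z_k=L_k(g(\varepsilon))-V_kr_m+L_k(\zeta)+B_k^{-1}\sum_{i=m+1}^{m+k}b(t_i)x_i. \tag{5.6}$$
For the second term, $|(V_kr_m)_j|\le v_{kj}^{1/2}|r_m|$, because $V_k^2\preceq V_k$. Given the historical data, the $\zeta_i$ are independent, centred and bounded by $C|w|m^{-1/2}$. So (5.4) gives $M(L(\zeta))=o_{\mathbb P}(1)$.

For the last term, we have
$$\sum_{i>m}(a_{ki})_j^2=(V_kB_k^{-1})_{jj}\le\frac{v_{kj}}{\lambda_{\min}(B_k)},\qquad\sum_{i=m+1}^{m+k}t_i^4\le\frac{C|w|^4\lambda_{\max}(B_k)}m .$$
By the Cauchy–Schwarz inequality and (5.2), its $j$th coordinate is bounded in absolute value by
$$C|2\tau-1|\,|w|^2\,v_{kj}^{1/2}\Big(\frac{\lambda_{\max}(B_k)}{m\lambda_{\min}(B_k)}\Big)^{1/2}.$$
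Hence (A4) gives $M(Z)=M(L(g(\varepsilon)/\sigma))+o_{\mathbb P}(1)$. Relations (5.4) and (5.5) complete the proof. ∎

### Proof of Lemma 2.2

The matrices $(I-V^{(j)})^{-1}$ increase from $I$. Each increment is a sum of at most $p$ matrices $\lambda ee^\top$ with $\lambda>0$ and $|e|=1$. To add such a matrix to $B_k$, take $n=\lceil\lambda m\rceil$ regressors equal to $(\lambda/n)^{1/2}A_m^{1/2}e$. Their squared norms are at most $\lambda_{\max}(A_m)/m\le C_0^2$. Set the remaining regressors to zero. ∎

### Proof of Theorem 3.1

For each $j$, the sequence $(G_{kj})_k$ has the law of $(W_1(v_{kj}))_k$. Apply the Gaussian correlation inequality to finitely many indices $k$ and pass to the limit:
$$\mathbb P[M(G)\le c]\ge\prod_{j=1}^p\mathbb P\big[|G_{kj}|\le c\,v_{kj}^\gamma\text{ for all }k\big]\ge\mathbb P\Big[\sup_{0<t\le1}\frac{\|W(t)\|_\infty}{t^\gamma}\le c\Big].$$
Proposition 2.1 and the continuity of the right side give (3.1).

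Under the conditions of (3.2), every sequence of designs satisfies (A4), so the upper bound is uniform over $\mathcal D_m$. For the lower bound, apply Lemma 2.2 with $V^{(j)}=t_jI$, then apply Proposition 2.1, and let the finite sets $\{t_j\}$ increase to a dense subset of $(0,1)$. ∎

### Proof of Theorem 3.2

Write $U_k=U_k^0+U_k^1$, where $U_k^0$ is the value obtained under $H_0$ from the same errors. The lower bound on the slopes of $g$ gives
$$(B_k\theta)^\top B_k^{-1}U_k^1=\theta^\top U_k^1\ge2\underline c\,\theta^\top(B_k-B_{k_m^0})\theta,\qquad k>k_m^0 .$$
Therefore $\sup_k|B_k^{-1}U_k^1|\to\infty$, while $\sup_k|B_k^{-1}U_k^0|=O_{\mathbb P}(1)$ by Proposition 2.1. Since $\Lambda(m,k,\gamma)\ge p^{-1/2}|Z_k|$, the result follows. ∎

### Proof of Corollary 3.1

The selected set equals the support of $\beta^0$ with probability tending to one (Liao et al., 2019, Theorem 3). On that support, the estimator has the expansion of Lemma 2.1 (Ciuperca, 2020, Proposition 3.1). The preceding proofs use only this expansion and the fact that the estimator depends on the historical data alone. Assumptions (A1), (A2) and (A4) pass to the submodel, by eigenvalue interlacing for $\sum_{i\le m+k}X_iX_i^\top$. ∎

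### Proof of Theorem 3.3

For a box norm, each $e_j^\top N^V$ is a Brownian motion run with a deterministic clock up to time one. The processes $e_j^\top W$ are independent. So (3.3) follows from the Gaussian correlation inequality, as above.

For the converse, let $p\ge2$ and suppose that $K=\{x:\|x\|<c\}$ is not a box. We construct a clock for which the probability of staying in $K$ is smaller than for $W$.

*Step 1: killed Brownian motion.* Let $P_t$ be the semigroup of $W$ killed on leaving $K$, with symmetric kernel $q_t(x,y)$. Put
$$q=q_1(0,\cdot),\qquad S(t)=\int_Kq_t(0,x)\,dx,\qquad d(x)=\operatorname{dist}(x,K^c),$$
and extend $q$ by zero outside $K$. Let $\mathcal H$ be surface measure on $\partial K$, and $n(z)$ the outer unit normal, which is defined $\mathcal H$-almost everywhere. The set $\{x\in K:d(x)\le s\}$ has volume at most $Cs$.

The semigroup property and comparison with a supporting half-space give, for fixed $t>0$,
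$$q_t(x,y)\le C\,\mathbb P[x+W(s)\in K\text{ for all }s\le t/2]\le Cd(x). \tag{5.7}$$
In particular, $q$ is continuous on $\mathbb R^p$. Inside $K$, we have $\Delta q=P_{1/2}\Delta q_{1/2}(0,\cdot)$ with $\Delta q_{1/2}(0,\cdot)\in L^2(K)$. Hence
$$|\Delta q|\le Cd\ \text{ in }K,\qquad\int_K\Delta q=2S'(1). \tag{5.8}$$

Define
$$R_\pm(s)=\iint_{|z-z'|<2s}q\Big(\frac{z+z'}2\Big)\big(n(z)^\top n(z')\big)_\pm\,d\mathcal H(z)\,d\mathcal H(z'),$$
where $a_\pm=\max(\pm a,0)$. We shall prove in Steps 4–6 that
$$R_-(s)\le Cs^{p+2}\quad(s>0),\qquad R_+(s)/s^{p+2}\to\infty\quad(s\downarrow0). \tag{5.9}$$

*Step 2: the clock.* For a unit vector $e$ and a small $\delta>0$, take the piecewise linear clock with successive increments
$$I/3,\qquad I/3-\delta ee^\top,\qquad I/3,\qquad\delta ee^\top .$$
Let $S_{\delta,e}$ be its probability of staying in $K$, and put
$$\ell_e(x)=\mathbb P[x+W_1(s)e\notin K\text{ for some }s\le\delta].$$
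Let $Q(a)$ be the time-one semigroup operator of the form $\frac12\int\nabla u^\top a\nabla u$ on $H_0^1(K)$. It is the killed transition operator of a linear piece with increment $a\succ0$. By the Markov property,
$$S_{\delta,e}=\big\langle q_{1/3}(0,\cdot),\ Q(I/3-\delta ee^\top)P_{1/3}(1-\ell_e)\big\rangle .$$

For complex $a$ near $I/3$, these forms are closed and sectorial, have a common domain, and depend linearly on $a$. So $Q(a)$ is holomorphic in operator norm (Kato, 1966, Theorems VII.4.2 and IX.2.6). Let $\mathbb E_e$ denote the average over the unit sphere. Since $\mathbb E_eee^\top=I/p$, Taylor's formula gives
$$\mathbb E_eQ(I/3-\delta ee^\top)=P_{1/3-\delta/p}+O(\delta^2).$$
Next, $\ell_e\le2\exp(-d^2/2\delta)$, so (5.7) gives $\sup P_{1/3}\ell_e\le C\int_Kd\,\ell_e\le C\delta$. In the term containing $\ell_e$, we may therefore replace $Q(I/3-\delta ee^\top)$ by $P_{1/3}$ at a cost $O(\delta^2)$. It follows that
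$$\mathbb E_eS_{\delta,e}=S(1)-\frac\delta pS'(1)-\mathbb E_e\int_Kq\,\ell_e+O(\delta^2). \tag{5.10}$$

*Step 3: an identity for the last piece.* Let $\psi(t)$ be the mean over the sphere $|y|=t$ of
$$\Psi(y)=\int q(x)1_K(x+y)1_K(x-y)\,dx .$$
If $r$ is the distance from $x\in K$ to the nearer end of the chord through $x$ with direction $e$, the reflection principle gives $\ell_e(x)\ge\mathbb P[|W_1(\delta)|\ge r]$. Consequently,
$$\mathbb E_e\int_Kq\,\ell_e\ge\mathbb E\big[\psi(0)-\psi(|W_1(\delta)|)\big]. \tag{5.11}$$

For $u\in C_c^\infty(K)$, set $F(x,y)=u(x+y)u(x-y)$. Then
$$\Delta_yF=\Delta_xF-4\nabla u(x+y)^\top\nabla u(x-y).$$
By convexity, $F(\cdot,y)$ has compact support in $K$. Thus $\Psi_u(y)=\int qF\,dx$ satisfies
$$\Delta\Psi_u(y)=\int_KF\,\Delta q\,dx-4\int q(x)\nabla u(x+y)^\top\nabla u(x-y)\,dx. \tag{5.12}$$
Let $\omega$ be the area of the unit sphere, and let $0<t_0<t$. By the divergence theorem, the spherical means $\psi_u$ of $\Psi_u$ obey
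$$\psi_u(t)-\psi_u(t_0)=\int\kappa(y)\Delta\Psi_u(y)\,dy,\qquad\kappa(y)=\int_{t_0}^t\frac{1_{|y|<s}}{\omega s^{p-1}}\,ds .$$
The kernel $\kappa$ is bounded and continuous.

Now let $u\to1_K$, by mollifying the indicators of slightly shrunken copies of $K$. Then $0\le u\le1$, and $\nabla u\,dz\to-n\,d\mathcal H$ weakly, with bounded total variation. In the last term of (5.12), substitute $z=x+y$ and $z'=x-y$, so that $dx\,dy=2^{-p}dz\,dz'$. Since $q$ and $\kappa$ are continuous, we may pass to the limit:
$$\psi(t_0)-\psi(t)=\int_{t_0}^t\frac{2^{2-p}\big(R_+(s)-R_-(s)\big)-J(s)}{\omega s^{p-1}}\,ds. \tag{5.13}$$
Here, by (5.8), uniformly in $s>0$,
$$J(s)=\int_{|y|<s}\int_K\Delta q(x)1_K(x+y)1_K(x-y)\,dx\,dy=\frac{\omega s^p}p\big(2S'(1)+O(s^2)\big).$$

Use the first part of (5.9) in (5.13), and let $t_0\to0$. For all $t>0$,
$$\psi(0)-\psi(t)\ge-\frac{t^2}pS'(1)-Ct^4+c'\int_0^tR_+(s)s^{1-p}\,ds .$$
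Insert this into (5.11) and (5.10). The terms containing $S'(1)$ cancel, leaving
$$\mathbb E_eS_{\delta,e}\le S(1)+C\delta^2-c'\int_0^{\sqrt\delta}R_+(s)s^{1-p}\,ds .$$
By the second part of (5.9), the integral divided by $\delta^2$ tends to infinity. Hence $S_{\delta,e}<S(1)$ for some $\delta$ and $e$. The suprema in (3.3) have no atom at $c$, so (3.3) fails. It remains to prove (5.9).

*Step 4: the bound on $R_-$.* Suppose $n(z)^\top n(z')<0$ and $|z-z'|<2s$. For Brownian motion started at $(z+z')/2$ to remain in $K$, both $n(z)^\top W$ and $n(z')^\top W$ must stay below $s$. These two Brownian motions are negatively correlated. By the inequality of Slepian (1962), the probability that both stay below $s$ up to time $1/2$ is at most the product of the two probabilities. So (5.7) gives $q((z+z')/2)\le Cs^2$.

We next show that these pairs $(z,z')$ have measure at most $Cs^p$. It suffices to consider small $s$. Cover $\partial K$ by finitely many graphs of Lipschitz convex functions $\phi$, so that each close pair lies well inside one chart. For the coordinates $y,y+h$ of a pair under consideration,
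$$|\nabla\phi(y+h)-\nabla\phi(y)|\ge|n(z)-n(z')|\ge\sqrt2 .$$
The gradient of a convex function has locally bounded variation, so $\int|\nabla\phi(y+h)-\nabla\phi(y)|\,dy\le C|h|$. Integration over $|h|<2s$ in $\mathbb R^{p-1}$ gives the bound $Cs^p$. Hence $R_-(s)\le Cs^{p+2}$.

*Step 5: a boundary point of a body that is not a box.* Call a boundary point *regular* if it has a unique outer unit normal, and *flat* if $\partial K$ coincides with a hyperplane near it. A convex body is the intersection of its supporting half-spaces at regular points (see Schneider, 2014, Section 2.2). We claim that one of the following holds.

- **(i)** Some regular point $z_0$ is not flat.
- **(ii)** All regular points are flat, and some $(p-1)$-dimensional face $F$, with normal $n_0$, has a relative boundary point $z_0$ whose unit normals form a circular arc starting at $n_0$, of length $\vartheta\in(0,\pi/2)$.

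Suppose both fail. The normal $n_0$ at any regular point is then the normal of a $(p-1)$-dimensional face $F$. Let $z$ be a relative boundary point at which $F$ has a unique outer unit normal $n_\perp$ within its hyperplane.

Every normal of $K$ at $z$ projects onto a nonnegative multiple of $n_\perp$ in $n_0^\perp$. The unit normals at $z$ therefore form an arc
$$\{n_0\cos a+n_\perp\sin a:\ 0\le a\le\vartheta\}.$$
The point $z$ is not flat, so it is not regular, and $\vartheta>0$. Since (ii) fails, $\vartheta\ge\pi/2$. Thus $n_\perp$ is a normal of $K$ at $z$.

This holds for all such $z$, so $\bar K\subset F+\mathbb Rn_0$. By symmetry, $\bar K$, $F$ and $-F$ have the same projection on $n_0^\perp$. By convexity, $\bar K$ is the right prism with bases $F$ and $-F$. Every normal at a regular point is therefore parallel or orthogonal to $n_0$. Since $n_0$ was an arbitrary such normal, $K$ is a box. This contradiction proves the claim.

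*Step 6: the bound on $R_+$.* Choose orthogonal coordinates centred at $z_0$ in which the normal $n_0$ is $-e_p$; in case (i), $n_0$ is the unique normal at $z_0$. By upper semicontinuity of normal cones, any two unit normals at points near $z_0$ have inner product at least $c'>0$. Near $z_0$, the boundary is the graph of a Lipschitz convex function $\phi\ge0$ with $\phi(0)=0$. We first show that, for $y$ near $0$ and small $r>0$,
$$q(y,\phi(y)+r)\ge c'r^\nu, \tag{5.14}$$
with $1\le\nu<3/2$ in case (i) and $1\le\nu<2$ in case (ii).

The open tangent cone at $z_0$ is a half-space in case (i) and a wedge of opening $\pi-\vartheta$ in case (ii). It carries a positive harmonic function that vanishes on its boundary and is homogeneous of degree $1$, respectively $\pi/(\pi-\vartheta)<2$.

Exhaust this cone by the convex cones
$$\mathcal C=\{x:\ n^\top x<-\eta|x|\text{ for all unit normals }n\text{ at }z_0\},\qquad\eta\downarrow0 .$$
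The degree $\nu$ of the corresponding harmonic function $h_{\mathcal C}$ is determined by the first Dirichlet eigenvalue $\nu(\nu+p-2)$ of the spherical section. This eigenvalue converges under increasing unions. So for small $\eta$, the degree $\nu$ is in the required range and $e_p\in\mathcal C$.

For small $r_0$, the cap $\bar{\mathcal C}\cap\{|x|=r_0\}$ lies in $K$. Its translates by boundary points $z$ near $z_0$ lie in one compact subset of $K$. By convexity, $z+(\mathcal C\cap\{|x|<r_0\})\subset K$. The positive first Dirichlet eigenfunction $u_1$ of $K$ is superharmonic, so the maximum principle gives $u_1(z+x)\ge c'h_{\mathcal C}(x)$ on this truncated cone, uniformly in $z$.

Bounded Lipschitz domains are intrinsically ultracontractive, which implies $q_1(x,x')\ge c'u_1(x)u_1(x')$ (Davies and Simon, 1984). Thus $q\ge c'u_1$, and taking $x=re_p$ in the preceding bound proves (5.14).

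Let $O\subset\mathbb R^{p-1}$ be a small open ball centred at $0$, and put
$$D_h\phi(y)=\phi(y+h)+\phi(y-h)-2\phi(y)\ge0 .$$
The midpoint of the boundary points above $y\pm h$ is $(y,\phi(y)+D_h\phi(y)/2)$. By (5.14), for a fixed large $C$ and small $s$,
$$\frac{R_+(Cs)}{s^{p+2}}\ge c'\int_{|h|<1}s^{-3}\int_O\big(D_{sh}\phi(y)\big)^\nu\,dy\,dh .$$
By Fubini's theorem and Fatou's lemma, it suffices to find a nonempty open set of lines along which the restriction of $\phi$ to $O$ satisfies
$$s^{-3}\int(D_s\phi)^\nu\to\infty. \tag{5.15}$$
When $p=2$, there is just one line to consider.

In case (i), $\phi$ is not affine on $O$, so it is not affine along a nonempty open set of lines. On each of them, $s^{-2}D_s\phi$ converges vaguely to the nonzero positive measure $\phi''$. Thus $\int D_s\phi\ge c's^2$ for small $s$, and Jensen's inequality gives $\int(D_s\phi)^\nu\ge c's^{2\nu}$. Since $2\nu<3$, (5.15) holds.

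In case (ii), the zero set of $\phi$ in $O$ is $F\cap O$. Take the lines joining a point $y_1\in O$ in the relative interior of $F$ to a point of $O\setminus F$. Such a line leaves $F$ at a point $y_0\in O$. This point is not flat, hence not regular, so $\phi$ has a subgradient $\xi\ne0$ there.

Since $\xi^\top(y-y_0)\le0$ on $F\cap O$ and $y_1$ is interior, we have $\xi^\top(y_0-y_1)>0$. The derivative of $\phi$ along the line therefore jumps at $y_0$. Hence $D_s\phi(y)\ge c'(s-|y-y_0|)_+$ and $\int(D_s\phi)^\nu\ge c's^{\nu+1}$. Since $\nu+1<3$, (5.15) holds again. This proves (5.9) and the theorem. ∎

### Proof of Theorem 3.4

Put $\Pi(c)=\inf_V\mathbb P[\sup_t\|N^V(t)\|\le c]$. This function is positive for $c>0$, by (3.3) applied to an inscribed cube. As an infimum of log-concave functions it is log-concave, and hence continuous on $(0,\infty)$.

The sequence $(G_k)_{k\le T_m}$ consists of values of $N^V$ for a piecewise linear clock. Proposition 2.1 therefore bounds the upper limit in the theorem by $1-\Pi(c_\alpha)=\alpha^*$.

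Conversely, fix a clock $V$, finitely many times $t_j$ and $\eta\in(0,1)$. Apply Lemma 2.2 to the matrices $(1-\eta)V(t_j)$, and then apply Proposition 2.1. Letting $\eta\to0$ and refining the times shows that the lower limit is at least $\mathbb P[\sup_t\|N^V(t)\|>c_\alpha]$. So the limit equals $\alpha^*$.

The clock $tI$ gives $\alpha^*\ge\alpha$. Lévy's maximal inequality for independent symmetric increments gives $\alpha^*\le2\mathbb P[\|W(1)\|>c_\alpha]\le2\alpha$. The characterization of equality is Theorem 3.3. ∎

### Proof of Proposition 4.1

Choose a bounded historical design with $A_m=mI$, for instance $X_i=\sqrt2(\cos(2\pi i/m),\sin(2\pi i/m))^\top$. Choose an even $k\le T_m$ with $k/m^2\to\infty$, and put $\eta=(m/k)^{1/2}$. Let the monitoring regressors alternate between $(1,\eta)^\top$ and $(-1,\eta)^\top$. Then $B_k=\operatorname{diag}(1+k/m,\,2)$.

The first three terms of (5.6) are $O_{\mathbb P}(1)$, since their bounds did not use (A4). By (5.2), $b(t)\sim(2\tau-1)f(0)t^2$ as $t\to0$. The second coordinate of the last term of (5.6) is therefore
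$$\frac1{2\sqrt k}\sum_{i=m+1}^{m+k}b(t_i)=\frac{\sqrt k}{2m}(2\tau-1)f(0)\,(w_1^2+\eta^2w_2^2)\,(1+o_{\mathbb P}(1)).$$
By Lemma 2.1, $w_1$ has a nondegenerate normal limit. Hence $|Z_{k2}|\to\infty$ in probability. ∎

### Proof of Proposition 4.2

Write $W=(W_1,W')$. Doob's inequality gives $\sup_{t\le1}\big||W'(t)|^2-nt\big|=O_{\mathbb P}(n^{1/2})$. Thus, uniformly in $t$,
$$\|W(t)\|=|W_1(t)|+n^{1/6}\sqrt t+O_{\mathbb P}(n^{-1/12}).$$
It follows that $\sup_t\|W(t)\|-n^{1/6}\to|W_1(1)|$ in probability, so $c_\alpha-n^{1/6}\to z$.

Now take the clock that first runs the last $n$ coordinates to time one, and then runs the first coordinate. For this clock, $\sup_t\|N^V(t)\|\ge n^{1/6}+\sup_t|W_1(t)|+o_{\mathbb P}(1)$. By the reflection series,
$$\liminf_n\alpha^*\ge\mathbb P\Big[\sup_{t\le1}|W_1(t)|>z\Big]\ge4\bar\Phi(z)-4\bar\Phi(3z).$$
Since $4\bar\Phi(z)=2\alpha$, the result follows. ∎
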